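\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{xspace}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lm}{Lemma}
\newtheorem{asmp}{Assumption}
\newtheorem{rmk}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\gX}{\mathcal{X}}
\newcommand{\gY}{\mathcal{Y}}
\newcommand{\gF}{\mathcal{F}}
\newcommand{\gP}{\mathcal{P}}
\newcommand{\gE}{\mathcal{E}}
\newcommand{\piref}{\pi_{\mathrm{ref}}}
\newcommand{\dist}[2]{D_{\mathrm{KL}}(#1\|#2)}
\newcommand{\KL}[2]{\mathrm{KL}(#1\|#2)}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\eps}{\varepsilon}
\newcommand{\eapp}{\varepsilon_{\mathrm{app}}}
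\newcommand{\clip}{\mathrm{clip}}
\newcommand{\Gap}{\mathrm{Gap}}
\newcommand{\tO}{\widetilde O}
\newcommand{\WIND}{\texttt{WIND}\xspace}
\allowdisplaybreaks

\title{Multilevel WIND:\\ Minimax Sample Complexity of Win Rate Dominance for LLM Alignment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Win rate dominance (\WIND) replaces iterative best-of-$N$ distillation by self-play in a
preference game with KL coefficient $\beta$. Its known guarantee requires order $\eps^{-2}$
comparisons to reach KL error $\eps$, multiplied by a factor exponential in $1/\beta$. This paper
determines the sample complexity of the problem up to logarithmic factors. We give a multilevel
version of \WIND that uses only least-squares regression, and whose last iterate reaches error
$\eps$ after $\tO(C^\star d/(\beta^2\eps))$ comparisons. Here $d$ is the complexity of the
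regression class, and $C^\star$ measures how well the reference policy covers the equilibrium
policy alone. When preferences come from a reward ranking, as in best-of-$N$, the cost drops to
$\tO(C^\star d/\eps)$ uniformly over $\beta\ge0$. We prove matching lower bounds for both rates.
We also show that, if computation is not restricted, the first rate is attainable as soon as the
equilibrium belongs to the policy class.
\end{abstract}

\tableofcontents

\section{Introduction}

Best-of-$N$ (BoN) sampling aligns a large language model (LLM) by drawing several responses and
keeping the one ranked highest. Repeatedly distilling this rule into the model \citep{sessa} gives
strong policies, but every round consumes many samples. \citet{yang} related iterative BoN to the
regularized win-rate game of \citet{munos}. They proposed to solve that game with \WIND, a
self-play method that draws two responses per prompt and fits one regression per iteration.

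Their main guarantee \citep[Theorem~4]{yang} bounds the KL divergence from the equilibrium to the
last iterate. It is costly in three ways. The error decays as the inverse square root of the batch
size. It carries a factor exponential in $1/\beta$, even when the reference policy is already close
to the equilibrium. It also assumes that the reference policy covers every iterate. Later work has
obtained fast rates for regularized preference games, but these bounds either keep an exponential
factor, or depend on coverage or structural quantities that involve all responses. We therefore ask:
\begin{center}
\emph{How many comparisons does win rate dominance require when only the equilibrium is covered,\\
and can self-play with regression attain that number?}
\end{center}

\subsection{Contributions}

Let $\pi^\star_\beta$ be the equilibrium and $C^\star=\max\pi^\star_\beta/\piref$ its largest
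density ratio to the reference policy. Let $d$ be the complexity of the function class, for
instance the logarithm of its size.

\begin{itemize}
\item Our main result is that a multilevel version of \WIND reaches KL error $\eps$ at its last
iterate, with high probability, using
\[
\tO\Big(\frac{C^\star d}{\beta^2\eps}\Big)\ \text{comparisons}
\qquad\text{and}\qquad \tO(\beta^{-2})\ \text{regressions}
\]
for any $\beta\le1$ (Theorem~\ref{thm:main} and Corollary~\ref{cor:complexity}). Preferences may be
noisy and intransitive. The method needs no optimism, pessimism or equilibrium oracle. In the same
units, the bound of \citet{yang} is $\tO(C_1d/(\beta^4\eps^2))$ with $C_1\ge e^{2/\beta}$.

\item For preferences induced by a reward, we give a sharp bound on the distance between
$\pi^\star_\beta$ and the limit of iterative BoN (Theorem~\ref{thm:games}). It leads to a sample
complexity of $\tO(C^\star d/\eps)$ with no dependence on $\beta$.

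\item We show that the single assumption $\pi^\star_\beta\in\Pi$ already gives the rate
$\tO(C^\star\log|\Pi|/(\beta^2\eps))$, through an algorithm that enumerates the policy class $\Pi$
(Theorem~\ref{thm:realizable}).

\item We prove that these rates are optimal up to logarithmic factors, even among learners that
choose their prompts and responses freely (Theorem~\ref{thm:lower}).
\end{itemize}
We also improve the guarantee of the unmodified \WIND algorithm from $\eps^{-2}$ to $\eps^{-1}$,
under a subset of its original assumptions (Proposition~\ref{prop:original}).

\subsection{Related work}

\paragraph{Self-play for preference games.}
The game formulation goes back to \citet{dudik}, and was brought to LLM alignment by \citet{munos}
and \citet{swamy}. With exact win rates, the regularized game can be solved at a linear rate
\citep{sokota,zhou}. Our update, like that of \WIND, is based on the magnetic mirror descent of
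\citet{sokota}. For self-play policy gradient with sampled comparisons, \citet{tiapkin} obtain
sample complexities of order $\eps^{-2}$ without contexts and $\eps^{-4}$ with contexts.

\paragraph{Fast rates under KL regularization.}
\citet{zhao} showed that KL regularization permits $1/\eps$ rates in reward-based problems. For
games, fast rates have mostly been stated for the duality gap under a realizable payoff class.
\citet{wu} analyze greedy equilibrium play, with factors exponential in $1/\beta$; see also
\citet{wang}. \citet{nayak} and \citet{lee} treat linear and generalized bilinear payoffs.

Two results are closest to ours. \citet{zhang} prove the offline bound
$\tO(C_{\mathrm{uni}}d/(\beta^3\eps))$, where $C_{\mathrm{uni}}$ measures the coverage of all
unilateral deviations from the equilibrium. \citet{nan} obtain regret
$\tO(d_{\mathrm{elu}}d/\beta)$ with a minimax oracle, where $d_{\mathrm{elu}}$ is an eluder
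coefficient, and square-root regret without that oracle. We obtain gap $\eps$ from
$\tO(C^\star d/(\beta^3\eps))$ online comparisons, using regression alone. The difference between
these coefficients can be exponential in $d$. Suppose that $\piref$ is uniform on $A\ge3$
responses, all tied except for one unknown response that loses to the others. Then $C^\star\le2$
and $d=\log A$, while $C_{\mathrm{uni}}$ and $d_{\mathrm{elu}}$ are of order $A$. Conversely, for
structured classes and a poor reference policy, those coefficients can be smaller than $C^\star$.
We know of no earlier matching upper and lower bounds for this game under single-policy coverage.

\paragraph{Techniques.}
Randomized multilevel estimation is due to \citet{rhee} and \citet{blanchet}, following
\citet{giles}. \citet{asi} used it to reduce the bias of optimization subroutines. We apply it to a
regression oracle, and control the resulting heavy-tailed steps in the geometry of the current
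policy. Algorithm~\ref{alg:prod} combines the importance-weighted self-play of \citet{dudik} with
the Prod update of \citet{cesa}. The use of second-order bounds to obtain fast rates is familiar
from \citet{gaillard}. The lower bound uses the change-of-measure argument of \citet{auer}.

\paragraph{Notation.}
We write $\pi_x=\pi(\cdot|x)$, $[n]=\{1,\dots,n\}$ and $a_+=\max\{a,0\}$. For a function $f(x,y)$
and a signed kernel $\omega(y|x)$, let $\ip{\omega,f}=\E_{x\sim\rho}\sum_y\omega(y|x)f(x,y)$. If
$\omega\ge0$, let $\norm f_\omega^2=\ip{\omega,f^2}$. We set
$\dist\pi{\pi'}=\E_{x\sim\rho}\KL{\pi_x}{\pi'_x}$. The symbol $\tO$ hides factors polylogarithmic in
the displayed parameters and in the inverse failure probability. Proofs are in
Appendix~\ref{app:proofs}.

\section{Preliminaries}

\subsection{The win-rate game}

The prompt set $\gX$ and the response set $\gY$ are finite, and no bound of ours depends on their
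sizes. The prompt distribution $\rho$ and the reference policy $\piref$ have full support. A
\emph{preference model} is a family $P_x:\gY\times\gY\to[0,1]$ with $P_x(y,y')+P_x(y',y)=1$. It is
\emph{reward-induced} if, for some reward $r$, the value $P_x(y,y')$ is $1$, $1/2$ or $0$ according
as $r(x,y)$ is larger than, equal to or smaller than $r(x,y')$. This is the model of \citet{yang}.

The win rate of a response against a policy is $(P\pi)(x,y)=\sum_{y'}P_x(y,y')\pi(y'|x)$. For
$\beta>0$, the game
\[
\max_\pi\min_{\pi'}\ \ip{\pi,P\pi'}-\beta\dist\pi\piref+\beta\dist{\pi'}\piref
\]
has a unique equilibrium $(\pi^\star_\beta,\pi^\star_\beta)$ \citep{munos,yang}, characterized by
\begin{equation}\label{eq:fixed}
\pi^\star_\beta(y|x)\propto\piref(y|x)\exp\big((P\pi^\star_\beta)(x,y)/\beta\big).
\end{equation}
As in \citet{yang}, the error of a policy $\pi$ is $\dist{\pi^\star_\beta}\pi$. We also consider the
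duality gap
\[
\Gap(\pi)=\max_{\pi'}\big\{\ip{\pi',P\pi}-\beta\dist{\pi'}\piref\big\}+\beta\dist\pi\piref-\tfrac12 .
\]

\paragraph{Comparisons.}
A comparison submits $(x,y,y')$ to a judge. It returns a label $o\in[0,1]$ with mean
$\widehat P_x(y,y')$, using fresh randomness each time. The judge's error is
$\delta_P=\max_{x,y,y'}|\widehat P_x(y,y')-P_x(y,y')|$.

\paragraph{Coverage.}
We use three quantities, each involving only the equilibrium:
\[
C^\star=\max_{x,y}\frac{\pi^\star_\beta(y|x)}{\piref(y|x)},\qquad
C_2^\star=\Big\|\frac{\pi^\star_\beta}{\piref}\Big\|_{\piref}^2,\qquad
\tau(C)=\ip{(\pi^\star_\beta-C\piref)_+,1}.
\]
The last is the equilibrium mass left uncovered at level $C$. By \eqref{eq:fixed},
$C^\star\le e^{1/\beta}$. Clearly $\tau(C^\star)=0$, and $(u-C)_+\le u^2/(4C)$ gives
$\tau(C)\le C_2^\star/(4C)$.

\subsection{The known guarantee for \WIND}\label{sec:known}

Algorithm~3 of \citet{yang} starts at $\pi_0=\piref$ and fits the logits of $\pi_{t+1}$ to $M$
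on-policy comparisons. Its iterates can be written as
\begin{equation}\label{eq:wind}
\pi_{t+1}\propto\pi_t^{\frac1{1+\beta\eta}}\,\piref^{\frac{\beta\eta}{1+\beta\eta}}
\exp\Big(\frac{\eta}{1+\beta\eta}f_t\Big),\qquad 0<\eta\le\beta,
\end{equation}
where $f_t$ is the estimate of $\widehat P\pi_t$ implied by the fitted logits. Any two logit
functions in their class differ pointwise by at most a constant $L_0$. From their expressivity,
boundedness and Polyak--{\L}ojasiewicz assumptions, they derive that with high probability
\begin{equation}\label{eq:excess}
\norm{f_t-\widehat P\pi_t}_{\pi_t}^2\le\eps_M=\tO(d/M)\qquad\text{for all }t<T.
\end{equation}
Here $d$ collects their regression constants, converted to the scale of win rates. They further
assume a constant $C_\pi\ge C_2^\star$ that bounds, at each prompt, the second moment under $\piref$
of $\pi^\star_\beta/\piref$ and of every $\pi_t/\piref$. Their Theorem~4 then reads
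\begin{equation}\label{eq:known}
\dist{\pi^\star_\beta}{\pi_T}\le\frac{\dist{\pi^\star_\beta}\piref}{(1+\beta\eta)^T}
+\frac{2\delta_P}\beta+\frac{2\sqrt{C_1\eps_M}}\beta,\qquad
C_1=C_\pi\exp\Big(\frac2\beta\Big(\delta_P+\frac{1+\beta\eta}\eta L_0+1\Big)\Big).
\end{equation}
For $\beta\le1$ and $\delta_P=0$, this certifies error $\eps$ with $T=\tO(\beta^{-2})$ iterations and
$MT=\tO(C_1d/(\beta^4\eps^2))$ comparisons.

\section{A Sharper Game-Theoretic View}\label{sec:games}

In this section $P$ is reward-induced. We show that $\pi^\star_\beta$ approaches the limit of
iterative BoN so quickly that very small values of $\beta$ never have to be used.

\subsection{The distance between iterative BoN and \WIND}

Let $\gY^\star(x)=\arg\max_y r(x,y)$ and $p_x=\piref(\gY^\star(x)|x)$. Let $\pi^\star_0$ be $\piref$
conditioned on $\gY^\star(x)$, which is the limit of iterative BoN without mixing. We take it as the
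target when $\beta=0$, and define $C^\star$ accordingly. To describe iterative BoN with mixing,
\citet{yang} introduce a log-win-rate game. Its symmetric equilibria are the solutions of
\begin{equation}\label{eq:loggame}
\overline\pi_\beta(y|x)\propto\piref(y|x)\,
\Big(\PP_{y'\sim\overline\pi_\beta(\cdot|x)}\big[r(x,y)\ge r(x,y')\big]\Big)^{1/\beta}.
\end{equation}

\begin{thm}[sharp relation between the two games]\label{thm:games}
For every $\beta>0$ and $x\in\gX$,
\begin{equation}\label{eq:games}
\norm{\pi^\star_{\beta,x}-\pi^\star_{0,x}}_1\le\frac{2(1-p_x)}{1-p_x+p_xe^{1/(2\beta)}},
\end{equation}
with equality if $r(x,\cdot)$ takes at most two values. If $\beta\le p_x$, then every solution of
\eqref{eq:loggame} satisfies $\overline\pi_{\beta,x}=\pi^\star_{0,x}$.
\end{thm}

Theorem~2 of \citet{yang} bounds $\norm{\overline\pi_{\beta,x}-\pi^\star_{\beta,x}}_1$ by
$4|\gY\setminus\gY^\star(x)|\,e^{-p_x/(4\beta)}$. For $p_x<1$, that bound is informative only when
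$\beta<p_x$. Throughout this range, Theorem~\ref{thm:games} removes the dependence on $|\gY|$ and
replaces the exponent $p_x/(4\beta)$ by $1/(2\beta)$, which is best possible.

\subsection{Raising the regularization}

Since the exponent in \eqref{eq:games} does not involve $p_x$, the equilibrium essentially stops
moving once $1/\beta$ exceeds a logarithm of the coverage.

\begin{prop}[logarithmic regularization suffices]\label{prop:raise}
Let $\beta\ge0$ and $\eps\in(0,1]$, and suppose $\pi^\star_\beta\le C\piref$. Put
$\widetilde\beta=\max\{\beta,\,1/(4\log(8C/\eps))\}$. Then
$\pi^\star_{\widetilde\beta}\le2C\piref$, and every policy $\pi$ with full support satisfies
\[
\dist{\pi^\star_\beta}\pi\le2\dist{\pi^\star_{\widetilde\beta}}\pi+\eps/4 .
\]
\end{prop}

\section{Multilevel WIND}

From now on $P$ is an arbitrary preference model. We first sharpen the analysis of the original
algorithm. We then modify the algorithm to reach the optimal rate.

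\subsection{A fast rate for the original algorithm}

A regression error affects the KL divergence only through its inner product with
$\pi_{t+1}-\pi^\star_\beta$. This difference shrinks as the algorithm converges, which allows both
error terms in \eqref{eq:known} to be squared.

\begin{prop}[fast rate for \WIND]\label{prop:original}
In the setting of Section~\ref{sec:known}, whenever \eqref{eq:excess} holds,
\[
\dist{\pi^\star_\beta}{\pi_T}\le\frac{\dist{\pi^\star_\beta}\piref}{(1+\beta\eta/2)^T}
+\frac{4\delta_P^2}{\beta^2}+\frac{8e^{2L_0}C^\star\eps_M}{\beta^2}.
\]
The assumption involving $C_\pi$ is not needed. When it holds, $e^{2L_0}C^\star\le C_1$.
\end{prop}

Two inefficiencies remain. The factor $e^{2L_0}$ appears because on-policy samples can miss
responses that the equilibrium uses. In addition, each of the $\tO(\beta^{-2})$ iterations needs a
batch of size proportional to $1/(\beta^2\eps)$.

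\subsection{Sample-optimal algorithm}

\paragraph{Mixed sampling.}
To address the first issue, a \emph{comparison at $\pi$} draws $x\sim\rho$, then independently
\[
y\sim\tfrac12(\pi+\piref)(\cdot|x)\qquad\text{and}\qquad y'\sim\pi(\cdot|x),
\]
and queries the judge. The label has conditional mean $(\widehat P\pi)(x,y)$ given $(x,y)$. Thus, as
\citet{yang} observed, two responses per prompt are enough to learn win rates by regression.

\paragraph{Multilevel correction.}
The second issue comes from bias. A persistent error in the win rate is amplified by $1/\beta$,
whereas mean-zero errors average out across iterations. Regression over a general class need not be
unbiased. We therefore start from a small-batch estimate and add a random correction, chosen so that
the mean of the sum is a large-batch estimate. The correction can be large, so we clip it. The
clipping error turns out to be of the same order as the variance. In Algorithm~\ref{alg:main},
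$\clip$ denotes pointwise projection onto $[-1/2,1/2]$.

\begin{algorithm}[!htb]
\caption{Multilevel \WIND}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\piref$, coefficient $\beta>0$, learning rate $\eta$, base batch size $M$,
number of iterations $T$.
\STATE \textbf{Initialization:} $\pi_0\gets\piref$, $\gamma\gets\beta\eta$,
$J\gets\lceil\log_2(1/\gamma)\rceil$.
\FOR{$t=0,1,\dots,T-1$}
\STATE Draw a level $\ell_t$, with $\PP(\ell_t=j)=2^{-j}$ for $j\in[J]$ and $\PP(\ell_t=0)=2^{-J}$.
\STATE Collect $2^{\ell_t}M$ comparisons at $\pi_t$. Let $f_{t,j}$ denote the regression fit to the
first $2^jM$ of them.
\STATE Set $z_t\gets\eta2^{\ell_t}(f_{t,\ell_t}-f_{t,\ell_t-1})$ if $\ell_t\ge1$, and $z_t\gets0$
otherwise.
\STATE Update $\pi_{t+1}\propto\pi_t^{1-\gamma}\,\piref^{\gamma}\exp\big(\eta f_{t,0}+\clip(z_t)\big)$.
\ENDFOR
\STATE \textbf{Return} $\pi_T$.
\end{algorithmic}
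\end{algorithm}

Each iteration solves at most three regressions and uses at most $(J+1)M$ comparisons in expectation.

\subsection{Convergence analysis}

Our only assumption is an error bound for the regression step. It is the counterpart of
\eqref{eq:excess}.

\begin{asmp}[regression oracle]\label{asmp:oracle}
There are $d\ge1$ and $\eapp\ge0$ such that the following holds for every policy $\pi$ visited by
the algorithm, every $m\ge1$ and every $\delta\in(0,1)$. Given $m$ independent comparisons at $\pi$,
the regression returns $f:\gX\times\gY\to[0,1]$ that satisfies, with probability at least $1-\delta$,
\[
\norm{f-\widehat P\pi}^2_{(\pi+\piref)/2}\le\eapp+\frac{d\log(e/\delta)}m .
\]
\end{asmp}

The following standard fact shows that least squares meets the assumption without convexity or a
Polyak--{\L}ojasiewicz condition.

\begin{lm}[least squares]\label{lm:ls}
Let $\gF_\pi$ be a class of at most $N$ functions with values in $[0,1]$, and suppose that
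$\min_{f\in\gF_\pi}\norm{f-\widehat P\pi}^2_{(\pi+\piref)/2}\le\eps_0$. Then a minimizer of
$\sum_i(f(x_i,y_i)-o_i)^2$ over $\gF_\pi$ satisfies Assumption~\ref{asmp:oracle} with
$d=24\log(3N)$ and $\eapp=3\eps_0$.
\end{lm}

For example, suppose that $\widehat P$ lies in a known finite class $\gP$, as in \citet{wu} and
\citet{zhang}. Then $\gF_\pi=\{Q\pi:Q\in\gP\}$ gives $\eapp=0$ and $d=24\log(3|\gP|)$.

We can now state the main theorem.

\begin{thm}[convergence of Algorithm~\ref{alg:main}]\label{thm:main}
Let Assumption~\ref{asmp:oracle} hold, let $0<\eta\le\min\{\beta/12,1/(2\beta)\}$, and let
$T\ge2/(\beta\eta)$. Fix $C\ge1$ and $\delta\in(0,1)$, and put $\Lambda=\log(3e(J+1)T/\delta)$. With
probability at least $1-\delta$, Algorithm~\ref{alg:main} uses at most $(2J+2+\Lambda)MT$
comparisons and satisfies
\begin{equation}\label{eq:main}
\dist{\pi^\star_\beta}{\pi_T}\le2\Big(1-\frac{\beta\eta}2\Big)^T\dist{\pi^\star_\beta}\piref
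+\frac{28\delta_P^2}{\beta^2}
+cJ\Lambda^2\Big(\frac\eta\beta\cdot\frac{Cd\Lambda}M+\frac{C\eapp+\tau(C)}{\beta^2}\Big),
\end{equation}
where $c$ is an absolute constant. Moreover, $\Gap(\pi_T)\le(4/\eta)\dist{\pi^\star_\beta}{\pi_T}$
always holds.
\end{thm}

The level $C$ appears only in the analysis. With $\eta=\beta/12$, the statistical term is
$\tO(Cd/M)$, so the base batch size does not grow polynomially in $1/\beta$.

\begin{cor}[sample complexity]\label{cor:complexity}
Let Assumption~\ref{asmp:oracle} hold with $\eapp=0$, let $\delta_P=0$, and let $\eps\in(0,1]$. With
suitable $\eta$, $M$ and $T$, Algorithm~\ref{alg:main} achieves
$\dist{\pi^\star_\beta}{\pi_T}\le\eps$ with probability at least $1-\delta$ at the following cost.
\begin{enumerate}
\item (General preferences.) For $\beta\in(0,1]$, it needs $\tO(\beta^{-2})$ iterations and
\[
\tO\Big(\min\Big\{\frac{C^\star d}{\beta^2\eps},\ \frac{C_2^\star d}{\beta^4\eps^2}\Big\}\Big)
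\quad\text{comparisons.}
\]
\item (Reward-induced preferences.) For any $\beta\ge0$ and $C\ge C^\star$, run it with the
coefficient $\widetilde\beta$ of Proposition~\ref{prop:raise}. It then needs $O(\log^3(8C/\eps))$
iterations and $\tO(Cd/\eps)$ comparisons, uniformly in $\beta$.
\end{enumerate}
\end{cor}

The second entry of the minimum is the complexity implied by \eqref{eq:known}, with $C_1$ replaced
by $C_2^\star\le e^{-2/\beta}C_1$. So the exponential factor disappears even under second-moment
coverage. Applying part~1 with accuracy $\beta\eps/48$ gives $\Gap(\pi_T)\le\eps$ after
$\tO(C^\star d/(\beta^3\eps))$ comparisons.

\begin{rmk}[computational model]
We count comparisons and regression calls, and we assume, as \citet{yang} do, that the iterates can
be sampled. Unlike theirs, our iterates are not single members of the model class: $\pi_T$ is
represented by at most $3T$ fitted functions. Assumption~\ref{asmp:oracle} concerns these iterates,
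so it is an analogue of their expressivity assumption and does not follow from it.
\end{rmk}

\subsection{Learning under policy realizability alone}

Assumption~\ref{asmp:oracle} asks that the win rate against each iterate be learnable. Similar
closure conditions appear in \citet{yang} and \citet{nan}. They turn out to be unnecessary for the
statistical rate. Algorithm~\ref{alg:prod} works directly with a finite policy class $\Pi$ and never
models the preferences. Its running time is proportional to $|\Pi|$.

\begin{algorithm}[!htb]
\caption{\WIND by aggregation}\label{alg:prod}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\piref$, class $\Pi$, coefficient $\beta$, coverage level $C$, number of
comparisons $n$.
\STATE \textbf{Initialization:} $\lambda\gets\beta/(144C)$, and $w_1$ is uniform on
$\Pi_C=\{\pi\in\Pi:\pi\le C\piref\}$.
\FOR{$t=1,\dots,n$}
\STATE Set $\nu_t\gets\sum_\pi w_t(\pi)\pi$. Draw $x\sim\rho$, $y\sim\piref(\cdot|x)$ and
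$y'\sim\nu_t(\cdot|x)$, and observe the label $o$.
\STATE For $\pi\in\Pi_C$, set
$G_t(\pi)\gets\frac{\pi(y|x)}{\piref(y|x)}\,o-\beta\KL{\pi_x}{\pi_{\mathrm{ref},x}}$.
\STATE Update $w_{t+1}(\pi)\gets w_t(\pi)\big(1+\lambda(G_t(\pi)-\E_{\pi'\sim w_t}G_t(\pi'))\big)$.
\ENDFOR
\STATE \textbf{Return} $\widehat\pi=(\piref+\sum_{t=1}^n\nu_t)/(n+1)$.
\end{algorithmic}
\end{algorithm}

\begin{thm}[realizability suffices]\label{thm:realizable}
Let $\beta\in(0,1]$, $\pi^\star_\beta\in\Pi$ and $C^\star\le C\le e^{1/\beta}$. With probability at
least $1-\delta$, Algorithm~\ref{alg:prod} satisfies
\[
\dist{\pi^\star_\beta}{\widehat\pi}\le\frac{2+\log(C(n+1))}{\beta^2}
\Big(\frac{288\,C\log(e|\Pi|/\delta)}n+4\delta_P^2\Big).
\]
\end{thm}

\subsection{Lower bounds}

We allow the learner to choose every triple $(x,y,y')$ adaptively, and to return any policy. It
knows $\rho$, $\piref$ and a class $\gP$ that contains $P$. Labels are Bernoulli with mean
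$P_x(y,y')$.

\begin{thm}[minimax lower bounds]\label{thm:lower}
There is an absolute constant $c_0>0$ with the following property. Let $C\ge65$ be an integer,
$0<\eps\le1/32$, $d\ge\log(C/\eps)$ and $0<\beta\le1/(4\log C)$. There exist $\gX,\gY,\rho,\piref$
and a class $\gP$ with $\log|\gP|\le d$, all of whose members have $C^\star\le C$, such that every
learner making at most
\[
\frac{c_0\,Cd}{\beta^2\eps\,\log^2(C)\log(C/\eps)}
\]
comparisons has $\dist{\pi^\star_\beta}{\widehat\pi}>\eps$ with probability at least $1/2$ for some
$P\in\gP$.

The same statement holds for a class of reward-induced models, with the budget
$c_0Cd/(\eps\log(C/\eps))$. In that case $\beta=0$ is allowed, and the judge may return
$P_x(y,y')$ exactly.
\end{thm}

These instances satisfy Assumption~\ref{asmp:oracle} with complexity $O(d)$ by Lemma~\ref{lm:ls},
and their equilibria form a class of size at most $e^d$. Hence the rates $C^\star d/(\beta^2\eps)$
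and $C^\star d/\eps$ are minimax optimal up to logarithmic factors, which include powers of
$\log C^\star$. The condition on $\beta$ says that $C\le e^{1/(4\beta)}$. Some condition of this kind
is needed, since $C^\star\le e^{1/\beta}$ always.

\section{Conclusion}

Under single-policy coverage, learning the win rate dominance policy to KL error $\eps$ takes
$C^\star d/(\beta^2\eps)$ comparisons for general preferences and $C^\star d/\eps$ for
reward-induced ones, up to logarithmic factors. Self-play with a debiased regression step attains
both rates at its last iterate. We have not shown that the factor $\beta^{-3}$ in our duality gap
bound is optimal. It also remains open whether the optimal rate can be reached efficiently under
policy realizability alone, or with a single stored model.

\appendix

\section{Proofs}\label{app:proofs}

When $\beta$ is fixed we write $\pi^\star=\pi^\star_\beta$, $g^\star=P\pi^\star$ and
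$K_t=\dist{\pi^\star}{\pi_t}$.

\subsection{Auxiliary facts}

Let $H^2(\pi,\pi')=\E_{x\sim\rho}\sum_y\big(\sqrt{\pi(y|x)}-\sqrt{\pi'(y|x)}\big)^2$. It is convex
in each argument and at most $2$.

\begin{lm}\label{lm:basic}
Let $\pi,\pi'$ be policies and $f$ a function on $\gX\times\gY$.
\begin{enumerate}
\item[(a)] $\ip{\pi-\pi',P\pi-P\pi'}=0$.
\item[(b)] For every $x$ and $h\in[0,1]^\gY$, we have
$|(\pi_x-\pi'_x)^\top h|\le\frac12\norm{\pi_x-\pi'_x}_1\le\sqrt{\KL{\pi_x}{\pi'_x}/2}$.
Also $|\ip{\pi-\pi',f}|\le\norm f_\infty\sqrt{2\dist\pi{\pi'}}$.
\item[(c)] $\E_x\sum_y\frac{(\pi-\pi')^2}{\pi+\pi'}\le2H^2(\pi,\pi')\le2\dist\pi{\pi'}$. Hence
$|\ip{\pi-\pi',f}|\le\norm f_{\pi+\pi'}\sqrt{2\dist\pi{\pi'}}$.
\item[(d)] If $\pi\le V\pi'$, then $\dist\pi{\pi'}\le(2+\log V)H^2(\pi,\pi')$.
\item[(e)] For every $x$,
\[
\beta\KL{\pi_x}{\pi_{\mathrm{ref},x}}-\beta\KL{\pi^\star_x}{\pi_{\mathrm{ref},x}}
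=\beta\KL{\pi_x}{\pi^\star_x}+(\pi_x-\pi^\star_x)^\top g^\star(x,\cdot).
\]
\end{enumerate}
\end{lm}

\begin{proof}
Part (a) holds because $P_x+P_x^\top$ is the all-ones matrix and $\pi_x-\pi'_x$ sums to zero.
Part (b) follows from Pinsker's and Jensen's inequalities. For (c), use
$(\sqrt a+\sqrt b)^2\le2(a+b)$, the standard bound $H^2\le D_{\mathrm{KL}}$, and Cauchy--Schwarz.
Part (d) is the inequality of \citet[Lemma~4]{barron}, applied at each prompt. For (e), note that by
\eqref{eq:fixed}, $\beta\log(\pi^\star/\piref)-g^\star$ depends on $x$ only.
\end{proof}

By symmetry, (b) and (c) hold with either order of the arguments of the KL divergence.

We also use the inequality of \citet{freedman} in the following form. Let $(Y_s)$ be martingale
differences with $|Y_s|\le b$, whose conditional variances sum to at most $V$ almost surely. Then
for every $u>0$,
\begin{equation}\label{eq:freedman}
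\PP\Big(\sum_sY_s>\sqrt{2Vu}+\tfrac23bu\Big)\le e^{-u}.
\end{equation}

\subsection{Proofs of Theorem~\ref{thm:games} and Proposition~\ref{prop:raise}}

Fix a prompt and drop it from the notation. If $p=1$, all the policies involved equal $\piref$, so
assume $p<1$. Let $q=q_\beta=\pi^\star_\beta(\gY\setminus\gY^\star)$ and $g=P\pi^\star_\beta$. Since
$P$ is reward-induced,
\begin{equation}\label{eq:levels}
g=\frac{1+q}2\ \text{ on }\gY^\star,\qquad 0\le g\le q\ \text{ off }\gY^\star,\qquad
\sum_{y\notin\gY^\star}\pi^\star_\beta(y)g(y)=\frac{q^2}2 .
\end{equation}
Thus \eqref{eq:fixed} becomes
\begin{equation}\label{eq:explicit}
\frac{\pi^\star_\beta(y)}{\piref(y)}=\frac{1-q}p\exp\Big(\frac1\beta\Big(g(y)-\frac{1+q}2\Big)\Big).
\end{equation}
In particular $\pi^\star_\beta=(1-q)\pi^\star_0$ on $\gY^\star$, so
$\norm{\pi^\star_\beta-\pi^\star_0}_1=2q$.

\paragraph{Step 1: the win-rate game.}
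Solve \eqref{eq:explicit} for $\piref(y)$ and sum over $y\notin\gY^\star$. By \eqref{eq:levels} and
Jensen's inequality,
\[
1-p=\frac{p\,e^{(1+q)/(2\beta)}}{1-q}\sum_{y\notin\gY^\star}\pi^\star_\beta(y)e^{-g(y)/\beta}
\ge\frac{p\,e^{(1+q)/(2\beta)}}{1-q}\,q\,e^{-q/(2\beta)}=\frac{pq}{1-q}\,e^{1/(2\beta)}.
\]
Rearranging gives \eqref{eq:games}. With two reward values, $g$ is constant off $\gY^\star$, so
equality holds.

\paragraph{Step 2: the log-win-rate game.}
Let $\beta\le p$ and $u=\overline\pi_\beta(\gY\setminus\gY^\star)$. The probability in
\eqref{eq:loggame} equals $1$ on $\gY^\star$ and is at most $u$ elsewhere. Hence $u<1$ and
\[
\frac u{1-u}\le\frac{1-p}p\,u^{1/\beta}.
\]
This implies $u\le1-p\le1-\beta$. The function $s\mapsto(1-s)s^{1/\beta-1}$ is increasing on
$[0,1-\beta]$. If $u>0$, we would therefore have
\[
\frac p{1-p}\le(1-u)u^{1/\beta-1}\le p(1-p)^{1/\beta-1}\le p,
\]
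which is impossible. So $u=0$, and \eqref{eq:loggame} gives $\overline\pi_\beta=\pi^\star_0$. This
proves Theorem~\ref{thm:games}.

\paragraph{Step 3: coverage after raising $\beta$.}
Proposition~\ref{prop:raise} is trivial if $\widetilde\beta=\beta$, so let
$\beta<\widetilde\beta=1/(4\log(8C/\eps))$. We claim that $q_\beta\le1/2$. This is clear for
$\beta=0$. For $\beta>0$, take logarithms in \eqref{eq:explicit} and average under
$\pi^\star_\beta$, under which $g$ has mean $1/2$. This gives
\[
0\le\KL{\pi^\star_\beta}\piref=\log\frac{1-q_\beta}p-\frac{q_\beta}{2\beta}
\le\log C-\frac{q_\beta}{2\beta},
\]
so $q_\beta\le2\beta\log C\le1/2$. Since $1-q_\beta\le Cp$, we obtain $p\ge1/(2C)$. The exponent in
\eqref{eq:explicit} is nonpositive, so $\pi^\star_{\widetilde\beta}\le\piref/p\le2C\piref$.

\paragraph{Step 4: compare the two divergences.}
By Step 1, both $q_\beta$ and $q_{\widetilde\beta}$ are at most
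$\bar q\coloneqq2Ce^{-1/(2\widetilde\beta)}=\eps^2/(32C)$. Hence
$\norm{\pi^\star_\beta-\pi^\star_{\widetilde\beta}}_1\le4\bar q$. On $\gY^\star$, the ratio
$\pi^\star_\beta/\pi^\star_{\widetilde\beta}$ is at most $1/(1-\bar q)$. Off $\gY^\star$, it is zero
if $\beta=0$. Otherwise \eqref{eq:levels} and \eqref{eq:explicit} bound it by
\[
\frac1{1-\bar q}\exp\Big(-\frac{1-\bar q}{2\beta}+\frac{1+\bar q}{2\widetilde\beta}\Big)
\le\frac{e^{\bar q/\widetilde\beta}}{1-\bar q}\le\frac{32}{31}e^{1/e}<2 .
\]
Here we used $\bar q/\widetilde\beta\le\frac{\eps}{8C}\log\frac{8C}\eps\le1/e$. So
$\pi^\star_\beta\le2\pi^\star_{\widetilde\beta}$ everywhere.

Let $\psi(a,b)=a\log(a/b)-a+b\ge0$. For $b,s>0$ and $0\le a\le2b$, we have the identity
\[
\psi(a,s)=\psi(a,b)+\psi(b,s)+(a-b)\log(b/s).
\]
Now $|a-b|\le b$ and $\psi(a,b)\le(a-b)^2/b\le|a-b|$. The inequality $|\log z|\le z-\log z$ at
$z=s/b$ gives $|\log(b/s)|\le1+\psi(b,s)/b$. Therefore $\psi(a,s)\le2\psi(b,s)+2|a-b|$. Apply this
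to $(a,b,s)=(\pi^\star_\beta(y),\pi^\star_{\widetilde\beta}(y),\pi(y))$, sum over $y$ and average over
prompts. Since $8\bar q\le\eps/4$, Proposition~\ref{prop:raise} follows. \qed

\subsection{Proof of Proposition~\ref{prop:original}}

For the update \eqref{eq:wind} with $\eta\le\beta$, Step 2 in the proof of Theorem~4 of \citet{yang},
which adapts \citet{sokota}, establishes the deterministic inequality
\[
(1+\beta\eta)K_{t+1}\le K_t+\eta\ip{\pi_{t+1}-\pi^\star,f_t-P\pi_t}.
\]
Logits that differ by at most $L_0$ give policies whose ratio is at most $e^{2L_0}$. Hence
$\pi_{t+1}+\pi^\star\le\pi_{t+1}+C^\star\piref\le2e^{2L_0}C^\star\pi_t$.

Split $f_t-P\pi_t=(f_t-\widehat P\pi_t)+(\widehat P\pi_t-P\pi_t)$. Apply Lemma~\ref{lm:basic}(c) to
the first part and Lemma~\ref{lm:basic}(b) to the second. With
$B=(2e^{2L_0}C^\star\eps_M)^{1/2}+\delta_P$, we get
\[
\eta\ip{\pi_{t+1}-\pi^\star,f_t-P\pi_t}\le\eta B\sqrt{2K_{t+1}}
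\le\frac{\beta\eta}2K_{t+1}+\frac\eta\beta B^2 .
\]
Thus $(1+\beta\eta/2)K_{t+1}\le K_t+\eta B^2/\beta$, which unrolls to
$K_T\le(1+\beta\eta/2)^{-T}K_0+2B^2/\beta^2$. Finally,
$2B^2\le8e^{2L_0}C^\star\eps_M+4\delta_P^2$ and $e^{2L_0}C^\star\le e^{2L_0+1/\beta}\le C_1$. \qed

\subsection{Proof of Lemma~\ref{lm:ls}}

Let $g=\widehat P\pi$ and $e_f=\norm{f-g}^2_{(\pi+\piref)/2}$. The variable
$(f-o)^2-(g-o)^2=(f-g)(f+g-2o)$ lies in $[-1,1]$, has mean $e_f$, and has second moment at most
$4e_f$. Let $\widehat e_f$ be its empirical mean and $u=\log(2N/\delta)$. By \eqref{eq:freedman} and
a union bound, with probability at least $1-\delta$, every $f\in\gF_\pi$ satisfies
\[
|\widehat e_f-e_f|\le\sqrt{8e_fu/m}+\frac{4u}{3m}\le\frac{e_f}2+\frac{6u}m .
\]
A least-squares solution $\widehat f$ minimizes $\widehat e_f$. Hence
$\frac12e_{\widehat f}-6u/m\le\frac32\eps_0+6u/m$, that is, $e_{\widehat f}\le3\eps_0+24u/m$. The
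claim follows from $u\le\log(3N)\log(e/\delta)$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

The conditions on $\eta$ give $\gamma\le1/2$, $\eta\le1/2$, $J\ge1$ and $1/\gamma\le2^J\le2/\gamma$.
Write
\[
g_t=P\pi_t,\qquad\widehat g_t=\widehat P\pi_t,\qquad\omega_t=\pi_t+\pi^\star,\qquad
\xi_t=\eta(f_{t,0}-\widehat g_t)+\clip(z_t).
\]

\paragraph{Step 1: a deterministic recursion.}
By \eqref{eq:fixed}, $\piref^\gamma\propto(\pi^\star)^\gamma e^{-\eta g^\star}$. The update can
therefore be written as
\begin{equation}\label{eq:centered}
\pi_{t+1}=\frac{\pi_t^{1-\gamma}(\pi^\star)^\gamma e^{u_t}}{Z_t(x)},\qquad
u_t=\eta(f_{t,0}-g^\star)+\clip(z_t),
\end{equation}
where $Z_t(x)$ is the normalizer and $|u_t|\le1$. Let
$\widetilde\pi_t=(1-\gamma)\pi_t+\gamma\pi^\star$. The weighted AM--GM inequality gives
$\pi_t^{1-\gamma}(\pi^\star)^\gamma\le\widetilde\pi_t$. Since $e^u\le1+u+u^2$ for $u\le1$, we obtain
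$\log Z_t(x)\le\sum_y\widetilde\pi_t(y|x)(u_t+u_t^2)(x,y)$. Consequently,
\begin{align}
K_{t+1}&=(1-\gamma)K_t-\ip{\pi^\star,u_t}+\E_x\log Z_t(x)\notag\\
&\le(1-\gamma)K_t+(1-\gamma)\ip{\pi_t-\pi^\star,u_t}+\norm{u_t}^2_{\widetilde\pi_t}.\label{eq:onestep}
\end{align}
Decompose $u_t=\eta(g_t-g^\star)+\eta(\widehat g_t-g_t)+\xi_t$. By Lemma~\ref{lm:basic}(a), the first
part contributes nothing to the inner product. By Lemma~\ref{lm:basic}(b), the second contributes at
most
\[
\eta\delta_P\sqrt{2K_t}\le\frac\gamma8K_t+\frac{4\eta^2\delta_P^2}\gamma .
\]
Lemma~\ref{lm:basic}(b) also gives $(g_t-g^\star)^2(x,y)\le\KL{\pi^\star_x}{\pi_{t,x}}/2$ for every
$(x,y)$. As $\widetilde\pi_t$ is a policy and $\widetilde\pi_t\le\omega_t$,
\[
\norm{u_t}^2_{\widetilde\pi_t}\le\tfrac32\eta^2K_t+3\eta^2\delta_P^2+3\norm{\xi_t}^2_{\omega_t}.
\]
We have $\frac32\eta^2\le\gamma/8$ and $\eta^2\le\eta^2/\gamma=\gamma/\beta^2$. Substituting into
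\eqref{eq:onestep} yields
\begin{equation}\label{eq:recursion}
K_{t+1}\le\Big(1-\frac{3\gamma}4\Big)K_t+\frac{7\gamma\delta_P^2}{\beta^2}+W_t,\qquad
W_t\coloneqq(1-\gamma)\ip{\pi_t-\pi^\star,\xi_t}+3\norm{\xi_t}^2_{\omega_t}.
\end{equation}

\paragraph{Step 2: change of measure.}
For the analysis, let iteration $t$ first generate all $2^JM$ comparisons and all the fits
$f_{t,0},\dots,f_{t,J}$, and only then draw $\ell_t$ independently. This leaves the law of the
iterates unchanged. Let $\E_t$ denote expectation over $\ell_t$, conditionally on everything
generated before it.

Let $\gE_t$ be the event that
\[
\norm{f_{t,j}-\widehat g_t}^2_{(\pi_t+\piref)/2}\le\eapp+\frac{d\Lambda}{2^jM}
\qquad\text{for all }0\le j\le J.
\]
This event is determined before $\ell_t$ is drawn. Apply Assumption~\ref{asmp:oracle}, conditionally
on the past, with failure probability $\delta/(3(J+1)T)$. A union bound shows that
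$\bigcap_{t<T}\gE_t$ has probability at least $1-\delta/3$.

Since $C\ge1$, we have $\omega_t\le C(\pi_t+\piref)+(\pi^\star-C\piref)_+$. Also
$|f_{t,j}-\widehat g_t|\le1$. So on $\gE_t$,
\begin{equation}\label{eq:transfer}
\norm{f_{t,j}-\widehat g_t}^2_{\omega_t}\le2^{-j}v\quad(0\le j\le J),\qquad
v\coloneqq\frac{2Cd\Lambda}M+2^J\big(2C\eapp+\tau(C)\big).
\end{equation}
This is the only place where coverage is used.

\paragraph{Step 3: bias and variance of the step.}
Work on $\gE_t$. By \eqref{eq:transfer} and the triangle inequality,
$\norm{f_{t,j}-f_{t,j-1}}^2_{\omega_t}\le(1+\sqrt2)^22^{-j}v\le6\cdot2^{-j}v$. It follows that
\[
\E_tz_t=\eta(f_{t,J}-f_{t,0}),\qquad
\E_t\norm{z_t}^2_{\omega_t}\le6\eta^2Jv,\qquad
\norm{z_t}^2_{\omega_t}\le6\eta^22^Jv .
\]
Put $\sigma=28\eta^2Jv/\gamma$. From
$\norm{\xi_t}^2_{\omega_t}\le2\eta^2v+2\norm{z_t}^2_{\omega_t}$ and $2^J\le2/\gamma$, we get
\begin{equation}\label{eq:moments}
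\E_t\norm{\xi_t}^2_{\omega_t}\le14\eta^2Jv=\frac{\gamma\sigma}2,\qquad
\norm{\xi_t}^2_{\omega_t}\le14\eta^22^Jv\le\sigma .
\end{equation}
Next, $\E_t\xi_t=\eta(f_{t,J}-\widehat g_t)+\E_t[\clip(z_t)-z_t]$. Pointwise, we have
$|\clip(z)-z|=(|z|-1/2)_+\le z^2/2$ and $|\pi_t-\pi^\star|\le\omega_t$. Using
Lemma~\ref{lm:basic}(c), \eqref{eq:transfer} and $2^{-J}\le\gamma$, we obtain
\[
|\ip{\pi_t-\pi^\star,\E_t\xi_t}|\le\eta\sqrt{2\gamma vK_t}+3\eta^2Jv\le\frac\gamma4K_t+5\eta^2Jv .
\]
Together with \eqref{eq:moments}, this gives
$\E_tW_t\le\gamma K_t/4+47\eta^2Jv\le\gamma K_t/4+2\gamma\sigma$. Let $\kappa=1-\gamma/2$. On $\gE_t$,
the recursion \eqref{eq:recursion} becomes
\begin{equation}\label{eq:drift}
K_{t+1}\le\kappa K_t+\gamma\Big(\frac{7\delta_P^2}{\beta^2}+2\sigma\Big)+(W_t-\E_tW_t).
\end{equation}

\paragraph{Step 4: concentration.}
Define the deterministic sequence and the martingale differences
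\[
a_t=\kappa^tK_0+\frac{14\delta_P^2}{\beta^2}+200\Lambda^2\sigma,\qquad
X_t=(W_t-\E_tW_t)\,\mathbf 1\{\gE_t\text{ holds and }K_t\le2a_t\}.
\]
When the indicator equals one, Lemma~\ref{lm:basic}(c) and \eqref{eq:moments} give
\[
|W_t|\le\norm{\xi_t}_{\omega_t}\big(2\sqrt{a_t}+3\sqrt\sigma\big)\le3\sqrt{a_t}\,\norm{\xi_t}_{\omega_t}.
\]
Hence $|X_t|\le6\sqrt{\sigma a_t}$ and $\E_tX_t^2\le\frac92\gamma\sigma a_t$.

Fix $t<T$. For $s\le t$ we have $\kappa^{t-s}a_s\le a_t$. So the terms $\kappa^{t-s}X_s$ are bounded
by $6\sqrt{\sigma a_t}$, and their conditional variances sum to at most
$\frac92\gamma\sigma a_t\sum_{s\le t}\kappa^{t-s}\le9\sigma a_t$. By \eqref{eq:freedman}, with
probability at least $1-e^{-\Lambda}$,
\begin{equation}\label{eq:martingale}
\sum_{s=0}^t\kappa^{t-s}X_s\le\sqrt{18\sigma a_t\Lambda}+4\Lambda\sqrt{\sigma a_t}
\le10\Lambda\sqrt{\sigma a_t}\le a_{t+1}.
\end{equation}
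The last step uses $a_t\le2a_{t+1}$ and $200\Lambda^2\sigma\le a_{t+1}$. With probability at least
$1-\delta/3$, \eqref{eq:martingale} holds for all $t<T$.

Suppose that this happens and that every $\gE_t$ holds. We show $K_t\le2a_t$ by induction, the case
$t=0$ being clear. If the claim holds for all $s\le t$, then $X_s=W_s-\E_sW_s$ for those $s$.
Unrolling \eqref{eq:drift} gives
\[
K_{t+1}\le\kappa^{t+1}K_0+\frac{14\delta_P^2}{\beta^2}+4\sigma+\sum_{s=0}^t\kappa^{t-s}X_s\le2a_{t+1}.
\]
Thus $K_T\le2a_T$. This is \eqref{eq:main}, because
\[
\sigma=28J\frac\eta\beta v
\le112J\Big(\frac\eta\beta\cdot\frac{Cd\Lambda}M+\frac{C\eapp+\tau(C)}{\beta^2}\Big).
\]

\paragraph{Step 5: the number of comparisons.}
The levels are independent, and $\E2^{\ell_t}\le J+1$. Since $e^u\le1+2u$ on $[0,1]$, we have
$\E\exp(2^{\ell_t-J})\le\exp(2^{1-J}(J+1))$. By Markov's inequality, with probability at least
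$1-e^{-\Lambda}\ge1-\delta/3$,
\[
\sum_{t<T}2^{\ell_t}\le2(J+1)T+2^J\Lambda\le(2J+2+\Lambda)T,
\]
where we used $2^J\le2/\gamma\le T$. The failure probabilities in Steps 2, 4 and 5 sum to at most
$\delta$.

\paragraph{Step 6: the duality gap.}
Using $\ip{\pi_T,P\pi_T}=1/2$, and then parts (e) and (a) of Lemma~\ref{lm:basic}, we have
\[
\Gap(\pi_T)=\max_{\pi'}\big\{\ip{\pi'-\pi^\star,g_T-g^\star}-\beta\dist{\pi'}{\pi^\star}\big\}
+\beta\dist{\pi_T}{\pi^\star}.
\]
By Lemma~\ref{lm:basic}(b) at each prompt and Cauchy--Schwarz, the inner product is at most
$\sqrt{\dist{\pi'}{\pi^\star}K_T}$. So the maximum is at most $K_T/(4\beta)$.

Fix $x$, and let $b_t$ be the maximum minus the minimum of $\log(\pi_t/\pi^\star)$ over $y$. Then
$b_0\le1/\beta\le2/\gamma$, and \eqref{eq:centered} gives $b_{t+1}\le(1-\gamma)b_t+2$. Thus
$b_T\le2/\gamma$. The minimum of the log-ratio is nonpositive, so $\pi_T\le e^{2/\gamma}\pi^\star$.
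Parts (d) and (c) of Lemma~\ref{lm:basic} now give
$\dist{\pi_T}{\pi^\star}\le(2+2/\gamma)K_T\le3K_T/\gamma$. We conclude that
$\Gap(\pi_T)\le(1/(4\beta)+3/\eta)K_T\le4K_T/\eta$. \qed

\subsection{Proof of Corollary~\ref{cor:complexity}}

For part 1, take $\eta=\beta/12$ and $T=\lceil24\beta^{-2}\log(4/(\beta\eps))\rceil$. Since
$K_0\le\log C^\star\le1/\beta$, the first term of \eqref{eq:main} is at most $\eps/2$. With
$C=C^\star$, the last term is at most $\eps/2$ for some $M=\tO(C^\star d/\eps)$. Alternatively, take
$C=\max\{1,cJ\Lambda^2C_2^\star/(\beta^2\eps)\}$. Then $\tau(C)\le C_2^\star/(4C)$ contributes at most
$\eps/4$, and some $M=\tO(C_2^\star d/(\beta^2\eps^2))$ makes the rest at most $\eps/4$. In both
cases the number of comparisons is $\tO(MT)$.

For part 2, take $\eta=\min\{\widetilde\beta/12,1/(2\widetilde\beta)\}$. Then
$1/\gamma=O(\log^2(8C/\eps))$ and $\eta/\widetilde\beta\le1/12$. By Proposition~\ref{prop:raise}, we
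may apply Theorem~\ref{thm:main} to $\pi^\star_{\widetilde\beta}$ at level $2C$, with $\tau(2C)=0$
and $K_0\le\log(2C)$. The choices $T=\lceil(2/\gamma)\log(16\log(2C)/\eps)\rceil$ and
$M=\tO(Cd/\eps)$ give $\dist{\pi^\star_{\widetilde\beta}}{\pi_T}\le3\eps/8$.
Proposition~\ref{prop:raise} then gives $\dist{\pi^\star_\beta}{\pi_T}\le\eps$. \qed

\subsection{Proof of Theorem~\ref{thm:realizable}}

For $\pi\in\Pi_C$ we have $0\le\beta\KL{\pi_x}{\pi_{\mathrm{ref},x}}\le\beta\log C\le1$, so
$G_t(\pi)\in[-1,C]$. Each weight is therefore multiplied by a factor within $2\lambda C\le1/2$ of
one. The update preserves the total weight, so $w_t$ is a probability vector. Note that
$\pi^\star\in\Pi_C$, and define
\[
R_t=\E_{\pi\sim w_t}[G_t(\pi^\star)-G_t(\pi)],\qquad B_t=\E_{\pi\sim w_t}\dist\pi{\pi^\star}.
\]
In this proof, $\E_t$ is expectation given the rounds before $t$.

\paragraph{Step 1: the mean of $R_t$.}
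We have $\E_tG_t(\pi)=\ip{\pi,\widehat P\nu_t}-\beta\dist\pi\piref$. Parts (e) and (a) of
Lemma~\ref{lm:basic} give
\[
\E_tR_t=\beta B_t+\ip{\pi^\star-\nu_t,\widehat P\nu_t-g^\star}
=\beta B_t+\ip{\pi^\star-\nu_t,\widehat P\nu_t-P\nu_t}.
\]
By convexity, $\dist{\nu_t}{\pi^\star}\le B_t$. So Lemma~\ref{lm:basic}(b) yields
\[
\E_tR_t\ge\beta B_t-\delta_P\sqrt{2B_t}\ge\tfrac34\beta B_t-2\delta_P^2/\beta .
\]

\paragraph{Step 2: the second moment of $R_t$.}
Fix $\pi\in\Pi_C$. Since $\pi+\pi^\star\le2C\piref$, Lemma~\ref{lm:basic}(c) gives
\[
\E_x\sum_y\frac{(\pi-\pi^\star)^2}\piref\le4C\dist\pi{\pi^\star}.
\]
Write the identity of Lemma~\ref{lm:basic}(e) as $a=\beta k+b$, where $k=\KL{\pi_x}{\pi^\star_x}$.
We know that $|a|\le1$ and $|b|\le1$, so $\beta k\le2$. Also $b^2\le k/2$ by
Lemma~\ref{lm:basic}(b). Hence $a^2\le2(\beta k)^2+2b^2\le4\beta k+k\le5k$. Combining the two bounds
and applying Jensen's inequality over $\pi\sim w_t$, we get
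\[
\E_tR_t^2\le2(4C+5)B_t\le18CB_t .
\]

\paragraph{Step 3: put everything together.}
For $z\ge-1/2$ we have $1/(1+z)\le1-z+2z^2$. Since $36\lambda C=\beta/4$, Steps 1 and 2 imply
\[
\E_t\frac{w_t(\pi^\star)}{w_{t+1}(\pi^\star)}=\E_t\frac1{1+\lambda R_t}\le e^{-\lambda Y_t},\qquad
Y_t\coloneqq\frac{\beta B_t}2-\frac{2\delta_P^2}\beta .
\]
Thus $\exp(\lambda\sum_{s<t}Y_s)/w_t(\pi^\star)$ is a nonnegative supermartingale with initial value
at most $|\Pi|$. As $w_{n+1}(\pi^\star)\le1$, Markov's inequality shows that with probability at
least $1-\delta$,
\[
\frac1n\sum_{t=1}^nB_t\le\frac{288\,C\log(|\Pi|/\delta)}{\beta^2n}+\frac{4\delta_P^2}{\beta^2}.
\]
By convexity and Lemma~\ref{lm:basic}(c), $H^2(\pi^\star,\widehat\pi)\le(2+\sum_tB_t)/n$. The term
$2/n$ is absorbed by replacing $|\Pi|$ with $e|\Pi|$. Finally $\pi^\star\le C(n+1)\widehat\pi$, and
Lemma~\ref{lm:basic}(d) completes the proof. \qed

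\subsection{Proof of Theorem~\ref{thm:lower}}

\paragraph{Step 1: the instances.}
Set
\[
L=\Big\lfloor\frac1{32\eps}\Big\rfloor,\qquad A=(C-1)L+1,\qquad
S=\Big\lfloor\frac d{\log(C/\eps)}\Big\rfloor .
\]
Then $L,S\ge1$ and $64L\le A\le C/\eps$. Let $\gX=[S]$ and $\gY=[CL]$, with $\rho$ and $\piref$
uniform. For $h\in[A]^S$, call a response \emph{good} at prompt $s$ if it equals $h_s$ or exceeds
$A$. Each prompt has $L$ good responses, of which one is hidden. Let $r_h$ be the indicator of being
good, and define
\[
P^h_s(y,y')=\tfrac12+\Delta\big(r_h(s,y)-r_h(s,y')\big).
\]
Take $\Delta=\beta\log C\le1/4$ for the first claim. Take $\Delta=1/2$ for the second, in which case
$P^h$ is induced by the reward $r_h$. The class $\gP=\{P^h\}$ has $\log|\gP|=S\log A\le d$.

For $\beta>0$, \eqref{eq:fixed} gives $\pi^\star_\beta\propto\exp(\Delta r_h/\beta)$, and
$e^{\Delta/\beta}\ge C$ in both cases. For $\beta=0$, the target is uniform on the good responses. So
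every response has probability at most $1/L$, which shows that $C^\star\le C$. Moreover,
\begin{equation}\label{eq:hidden}
\pi^\star_\beta(h_s|s)\ge\frac C{CL+(C-1)L}\ge\frac1{2L}.
\end{equation}

\paragraph{Step 2: one prompt.}
Let $n_0=A/(2^{11}\Delta^2)$, and consider a learner that makes at most $Sn_0/16$ comparisons. Fix a
prompt $s$ and all coordinates of $h$ other than $h_s$. Modify the learner so that it aborts when
its next query would bring the number of comparisons at $s$ above $n_0$.

Let $\PP_k$ be the law of this modified interaction when $h_s=k$. Let $\PP_0$ be its law when no
response in $[A]$ is good at $s$. Let $E_k$ be the event that the learner does not abort and that
$\widehat\pi(k|s)>1/(8L)$. Fewer than $8L$ of these events can hold at once, so
\[
\frac1A\sum_{k=1}^A\PP_0(E_k)\le\frac{8L}A\le\frac18 .
\]
Let $m_k$ be the expected number, under $\PP_0$, of comparisons at $s$ that involve $k$. Then
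$\sum_km_k\le2n_0$. Only those comparisons have different label laws under $\PP_0$ and $\PP_k$.

If $\Delta\le1/4$, the two Bernoulli means lie in $[1/4,3/4]$ and differ by at most $\Delta$. Their
KL divergence is thus at most $16\Delta^2/3$. The chain rule, Pinsker's inequality and concavity give
\[
\frac1A\sum_k\mathrm{TV}(\PP_0,\PP_k)\le\sqrt{\frac{16\Delta^2n_0}{3A}}\le\frac1{16}.
\]
If $\Delta=1/2$, the two interactions can be coupled until $k$ is first queried at $s$, for either
kind of judge. So $\mathrm{TV}(\PP_0,\PP_k)\le m_k$, and the average is at most $2n_0/A\le1/16$. In
both cases $A^{-1}\sum_k\PP_k(E_k)\le3/16$.

\paragraph{Step 3: all prompts.}
Draw $h$ uniformly, and let $N_s$ be the number of comparisons that the original learner makes at
$s$. By Step 2,
\[
\PP\big(\widehat\pi(h_s|s)>1/(8L)\big)\le\tfrac3{16}+\PP(N_s>n_0).
\]
At most $S/16$ prompts can have $N_s>n_0$. So the expected fraction of prompts with
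$\widehat\pi(h_s|s)>1/(8L)$ is at most $1/4$. By Markov's inequality, with probability at least
$1/2$, at least half of the prompts have $\widehat\pi(h_s|s)\le1/(8L)$. On this event,
\eqref{eq:hidden} gives
\[
\dist{\pi^\star_\beta}{\widehat\pi}\ge H^2(\pi^\star_\beta,\widehat\pi)
\ge\frac12\Big(\frac1{\sqrt{2L}}-\frac1{\sqrt{8L}}\Big)^2=\frac1{16L}>\eps .
\]
Some fixed $h$ therefore has failure probability at least $1/2$. Finally,
$S\ge d/(2\log(C/\eps))$ and $A\ge C/(128\eps)$, so
\[
\frac{Sn_0}{16}\ge\frac{2^{-23}\,Cd}{\Delta^2\eps\log(C/\eps)}.
\]
Substituting the two values of $\Delta$ proves both claims. \qed

\end{document}
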